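# Critical Arrival Rates for the True Error of Two-Channel Extended Kalman Filtering with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrival rates for an extended Kalman filter (EKF) with lossy channels are usually certified by bounding the mean of its covariance matrix. We ask what the actual estimation error requires. We consider detectable systems with bounded Lipschitz Jacobians, Gaussian noise of amplitude $\sigma\to0$, and the worst case over inputs. Horizons are long compared with $\log(1/\sigma)$ but subpolynomial in $1/\sigma$. Let $s^*$ be the order up to which the linearized covariance has bounded moments, so that the usual criterion is $s^*>1$. We prove that the EKF loses track with probability at most $\sigma^{s^*-o(1)}$, and that its truncated mean-square error is $O(\sigma^2)$ if $s^*>2$. Both results are sharp for fully actuated plants with a scalar output that has a nondegenerate extremum at which the dynamics are locally invertible. For these plants, the true transition curve is obtained from the covariance curve by squaring the loss probabilities. The threshold is also sharp near an operating point of a fully actuated plant with linear outputs and generic curvature, whose only unstable mode is hidden from one channel. A vanishing inflation of the noise covariances makes $s^*>1$ sufficient again.

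## I. Introduction

The first question about an estimator with unreliable sensors or links is how much loss it can tolerate. For linear plants, Sinopoli et al. [2] showed that the mean Kalman covariance is bounded above a critical arrival rate, which is $1-a^{-2}$ for a scalar plant with unstable pole $a$. Liu and Goldsmith [3] established a transition curve for two channels (2C). Critical values for increasingly general time-invariant plants were computed in [4]–[6].

Maer et al. [1], motivated by an underwater robot with occasional position fixes, carry the 2C analysis over to the EKF. They give conditions for a bounded covariance when the Jacobians lie in a polytope, and use the resulting rates to schedule the channels. As they note, the matrix propagated by the EKF is not the covariance of its error.

For the error itself, sufficient conditions are given in [7]–[9]. The error bounds of [7], [8] assume a deterministic upper bound on the covariance, which Bernoulli losses rule out for unstable plants. Necessary conditions for a class of nonlinear observers appear in [10]. To our knowledge, the critical rates for the EKF error have not been determined, and it has not been known whether they agree with those for the covariance.

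We show that in general they do not, even for arbitrarily small noise. Our first result is an error guarantee that needs neither a deterministic covariance bound nor an invertible output matrix. It asks for slightly more than a bounded *second* moment of the linearized covariance. Our main result is that this requirement is exact, in the worst case over inputs, for two classes of fully actuated plants. One class has linear outputs, as in [1], and its critical rate is $1-a^{-4}$ in place of $1-a^{-2}$.

The mechanism is the following. After an outage, the covariance is $\sigma^2p$ with $p$ large, and the error $e$ has size $\sigma\sqrt p$. A measurement with sensitivity $p^{-1/2}$ receives a gain of order $\sqrt p$ and reduces $p$ only by a constant factor. Its linearization error $e^2$ therefore moves the estimate by $\sqrt p\,e^2$. This exceeds $e$ as soon as $p\gg1/\sigma$, and a bounded number of such updates destroys the estimate. The outage alone would have to continue until $p\approx1/\sigma^2$.

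Comparing second-order terms with the sensor noise is a classical rule of thumb [11], and the remedy that we analyze is a form of underweighting [12]. The contribution here is the exact effect on the arrival rates.

Section II proves the error guarantee, and Section III proves that it is sharp. Section IV treats periodic scheduling, Section V gives examples, and Section VI concludes.

## II. Analysis of the Estimation Error

Consider the system
$$x_{k+1}=f(x_k)+u_k+\sigma w_k,\qquad y_{k,i}=h_i(x_k)+\sigma v_{k,i},\quad i=1,2,\tag{1}$$
with $x_k\in\mathbb R^n$. Here $w_k\sim N(0,Q)$, $v_k=(v_{k,1},v_{k,2})\sim N(0,R)$ and $x_0\sim N(\hat x_0,\sigma^2P_0)$, with $Q,R,P_0>0$. Measurement $y_{k,i}$ arrives when $\gamma_{k,i}=1$, which has probability $\lambda_i\in(0,1)$. The variables $x_0,w_k,v_k,\gamma_{k,i}$ are mutually independent. The Jacobians of $f$ and $h=(h_1,h_2)$ are bounded by $\kappa\ge1$ and are $\kappa$-Lipschitz. We write $L=\log(1/\sigma)$.

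A superscript $\gamma$ selects the rows, or the principal submatrix, of the channels received at the current step. With covariances divided by $\sigma^2$, the filter is
$$\begin{aligned}
K_k&=P_kC_k^{\gamma T}(C_k^\gamma P_kC_k^{\gamma T}+R_k^\gamma)^{-1},\\
\hat x_{k|k}&=\hat x_k+K_k(y_k-h(\hat x_k))^\gamma,& P_{k|k}&=(I-K_kC_k^\gamma)P_k,\\
\hat x_{k+1}&=f(\hat x_{k|k})+u_k,& P_{k+1}&=A_kP_{k|k}A_k^T+Q_k,
\end{aligned}\tag{2}$$
where $C_k=Dh(\hat x_k)$, $A_k=Df(\hat x_{k|k})$, and
$$Q_k=Q+\delta\|P_k\|I,\qquad R_k=R+\delta\|P_k\|I.$$
The *EKF* has $\delta=0$. The *regularized EKF* has $\delta=1/L$.

Fix an operating region $X\subseteq\mathbb R^n$. An *admissible input* consists of a deterministic $\hat x_0$ and causal functions $u_k$ of the received data that keep every $\hat x_k$ in $X$. For $X=\mathbb R^n$, every causal input is admissible, including those of the form $Bu_k$ used in [1].

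Let $e_k=x_k-\hat x_k$, $e_{k|k}=x_k-\hat x_{k|k}$ and $\Delta_k=\max(|e_k|,|e_{k|k}|)$. The filter *loses track* when $\Delta_k$ exceeds a fixed radius $\rho$. It need not recover afterwards, so we fix a horizon $N_\sigma$ with $N_\sigma/L\to\infty$ and $\log N_\sigma=o(L)$. Define
$$\mathcal P_\sigma=\sup_u\ \mathbb P\Big(\max_{k\le N_\sigma}\Delta_k>\rho\Big).$$
We call the filter *accurate* if
$$\sup_u\ \max_{k\le N_\sigma}\mathbb E\min(\Delta_k^2,1)=O(\sigma^2).$$

The results depend on the arrival rates through one number. Let $\mathcal M$ be the closure of $\{(Df(x),Dh(x)):x\in X\}$. A *path* is a sequence $(\bar A_k,\bar C_k)\in\mathcal M$ with vectors $z_{k+1}=\bar A_kz_k$. The probability that a vector $z$ is not seen at one step is
$$\pi(\bar C,z)=\prod_{i:\ \bar C_iz\ne0}(1-\lambda_i).$$
For $s>0$, define
$$\Gamma_N(s)=\max_{\text{paths},\ |z_0|=1}|z_N|^{2s}\prod_{k<N}\pi(\bar C_k,z_k).\tag{3}$$
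The maximum is attained by upper semicontinuity. Since $\Gamma_N$ is submultiplicative, $\Gamma(s)=\lim\Gamma_N(s)^{1/N}=\inf\Gamma_N(s)^{1/N}$ exists. Set
$$s^*=\sup\{s>0:\Gamma(s)<1\}.\tag{4}$$
For $s'<s$ we have $\Gamma_N(s')\le\Gamma_N(s)^{s'/s}$, so $\Gamma<1$ on $(0,s^*)$.

We assume $s^*>0$. This is a uniform detectability condition. It holds if, for some $N$, every path with $\bar C_kz_k=0$ for all $k<N$ satisfies $|z_N|\le|z_0|/2$.

Throughout, $\sigma$ is sufficiently small. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\sigma$, on time, or on the input. The sigma-field $\mathcal F_k$ is generated by $x_0$ and by the noises and arrivals before step $k$. We write $|z|_M^2=z^TMz$.

We need three lemmas. The first is the standard least-squares form of the Riccati recursion.

**Lemma 1.** *For every realization and all vectors $z_0,\dots,z_N$,*
$$|z_N|^2_{P_N^{-1}}\le|z_0|^2_{P_0^{-1}}+\sum_{k<N}\Big(|z_{k+1}-A_kz_k|^2_{Q_k^{-1}}+|C_k^\gamma z_k|^2_{(R_k^\gamma)^{-1}}\Big).$$
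*Given $z_N$, equality holds for some $z_0,\dots,z_{N-1}$.*

*Proof.* Iterate the identities $P_{k|k}^{-1}=P_k^{-1}+C_k^{\gamma T}(R_k^\gamma)^{-1}C_k^\gamma$ and
$$|z'|^2_{P_{k+1}^{-1}}=\min_z\big(|z|^2_{P_{k|k}^{-1}}+|z'-A_kz|^2_{Q_k^{-1}}\big).\qquad\blacksquare$$

The second lemma follows the unobserved subspace, as [5], [6] do for time-invariant plants. Here the Jacobians may depend on past arrivals.

**Lemma 2.** *For $0<s<s^*$ there are $N,\eta,b>0$ such that, if $\delta\le\eta$,*
$$\mathbb E\big[\mathbf 1_{\mathcal D}\|P_{k+N}\|^s\mid\mathcal F_k\big]\le\tfrac12\|P_k\|^s+b,$$
*where $\mathcal D$ is the event that $|\hat x_{j|j}-\hat x_j|\le\eta$ for $k\le j<k+N$.*

*Proof.* Shift time so that $k=0$, and condition on the past and on all noises. Then $(\bar A_j,\bar C_j)=(Df,Dh)(\hat x_j)$ is an $\mathcal M$-valued function of $\gamma_0,\dots,\gamma_{j-1}$. Call any such family of functions a *strategy*. Let $\Phi_j=\bar A_{j-1}\cdots\bar A_0$, and let $U_j$ be the subspace of vectors $z$ with $\bar C_i^\gamma\Phi_iz=0$ for all $i<j$.

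*One vector.* Choose $\mu\in(\Gamma(s),1)$. Let $\omega(z)$ be the supremum of $\mu^{-N}|z_N|^{2s}\prod_{k<N}\pi(\bar C_k,z_k)$ over all $N\ge0$ and all paths starting at $z$. Then
$$|z|^{2s}\le\omega(z)\lesssim|z|^{2s},\qquad \pi(\bar C,z)\,\omega(\bar Az)\le\mu\,\omega(z).$$
Conditioning one step at a time gives, for every strategy,
$$\mathbb E\big[|\Phi_jz|^{2s}\mathbf 1_{z\in U_j}\big]\lesssim\mu^j|z|^{2s}.\tag{5}$$

*All vectors.* Let $D_d(N)$ be the supremum of $\mathbb E\|\Phi_N|_{S\cap U_N}\|^{2s}$ over strategies and over subspaces $S$ of dimension at most $d$. Applying (5) to an orthonormal basis of $S$ gives
$$\mathbb E\big[\|\Phi_j|_S\|^{2s}\mathbf 1_{S\subseteq U_j}\big]\lesssim\mu^j.$$
If $j$ is the first step at which a vector of $S$ is seen, then $\Phi_{j+1}(S\cap U_{j+1})$ has dimension at most $d-1$. Therefore
$$D_d(N)\lesssim\mu^N+\sum_{j<N}\mu^jD_{d-1}(N-1-j),\qquad D_0=0.$$
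Hence $D_n(N)\lesssim(N+1)^n\mu^N$. Fix $N$ with $4^sD_n(N)<1/4$.

*Weakly seen vectors.* Let $\mathcal O$ stack the rows $\bar C_j^\gamma\Phi_j$ for $j<N$, and put
$$G_t=\max_{|z|\le1}\big(|\Phi_Nz|-t|\mathcal Oz|\big).$$
As $t\to\infty$, $G_t$ decreases to $\|\Phi_N|_{U_N}\|$. Strategies of length $N$ form a finite power of $\mathcal M$, which is compact, and $\mathbb EG_t^{2s}$ is continuous on it. So a single $t$ gives $4^s\,\mathbb EG_t^{2s}<1/4$ for all strategies.

*The covariance.* Let $p=\|P_0\|$, so that $\|P_j\|\lesssim1+p$ for $j\le N$. Take a top eigenvector $z_N$ of $P_N$ with $|z_N|^2=\|P_N\|$, and a sequence giving equality in Lemma 1. Both sides then equal one, and $|z_j|^2\le\|P_j\|$. On $\mathcal D$ we have $\|A_j-\bar A_j\|\le\kappa\eta$, so
$$|z_{j+1}-\bar A_jz_j|+|\bar C_j^\gamma z_j|\lesssim1+\sqrt{\eta p},$$
with constants independent of $\eta\le1$. The same bound follows for $|z_N-\Phi_Nz_0|+|\mathcal Oz_0|$. Thus
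$$\|P_N\|^{1/2}\le\big(G_t+O(\sqrt\eta)\big)\sqrt p+O(1).$$
Raise this to the power $2s$, use $(x+y)^{2s}\le4^s(x^{2s}+y^{2s})$, and take $\eta$ small. ∎

Next we use the normalized error $W_k=|e_k|_{P_k^{-1}}/\sigma$, as in [7], and its posterior version $W_{k|k}$. Let $q>0$ be a lower bound on the eigenvalues of $Q$ and $R$, and put
$$\zeta_k=q^{-1/2}(|w_k|+|v_k|+2),\qquad g_k=\exp\big(-q/(2\|P_k\|)\big).$$
Set $\beta=1$ for the EKF and $\beta=2$ for the regularized EKF. For a small $\varepsilon>0$, call step $k$ *regular* if
$$\|P_k\|\le\sigma^{-\beta+5\varepsilon}\quad\text{and}\quad W_k+\zeta_k\le\sigma^{-\varepsilon}.$$
Let $I_k$ be the indicator that all steps before $k$ are regular. It is $\mathcal F_k$-measurable.

**Lemma 3.** *(a) For any arrival pattern, a regular step satisfies*
$$W_{k|k}\le W_k+\zeta_k,\qquad W_{k+1}\le g_{k+1}W_k+\zeta_k,$$
$$\Delta_k\le\sigma\|P_k\|^{1/2}(W_k+\zeta_k)\le\sigma^{1-\beta/2+\varepsilon}.$$

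*(b) For $0<s<s^*$, the quantity $\mathbb E[I_k\|P_k\|^s]$ and each moment of $I_kW_k$ are $O(1)$. Moreover,*
$$\mathbb P(I_{k+1}=0)\lesssim(k+1)\,\sigma^{(\beta-5\varepsilon)s}.$$

*Proof.* (a) Taylor's formula gives
$$e_{k|k}=(I-K_kC_k^\gamma)e_k-\sigma K_k(v_k+d_k)^\gamma,\qquad e_{k+1}=A_ke_{k|k}+\sigma(w_k+d_k'),$$
where $|d_k|\le\kappa\sigma\|P_k\|W_k^2$ and $|d_k'|\le\kappa\sigma\|P_k\|W_{k|k}^2$.

For the EKF, $|d_k|\le\kappa\sigma^{3\varepsilon}$. For the regularized EKF, $|d_k|/\sqrt{\delta\|P_k\|}\le\kappa\sigma^{\varepsilon/2}\sqrt L$. In both cases $|d_k^\gamma|_{(R_k^\gamma)^{-1}}\le q^{-1/2}$. The Joseph identity
$$P_{k|k}=(I-K_kC_k^\gamma)P_k(I-K_kC_k^\gamma)^T+K_kR_k^\gamma K_k^T$$
now yields $W_{k|k}\le W_k+q^{-1/2}(|v_k|+1)\le\sigma^{-\varepsilon}$.

The same estimate then gives $|d_k'|_{Q_k^{-1}}\le q^{-1/2}$. Since
$$A_kP_{k|k}A_k^T\le P_{k+1}-qI\le g_{k+1}^2P_{k+1},$$
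the bound on $W_{k+1}$ follows. The bound on $\Delta_k$ uses $P_{k|k}\le P_k$.

(b) Write $V_k=\|P_k\|^s$. By (a), regular steps satisfy the condition defining $\mathcal D$. Lemma 2 gives
$$\mathbb E[I_{k+N}V_{k+N}\mid\mathcal F_k]\le I_k(V_k/2+b).$$
The first $N$ covariances are deterministically bounded, so $\mathbb E[I_kV_k]\lesssim1$.

For a large constant $M$, there is $\theta<1$ such that
$$g_k(M+b+V_k/2)\le\theta(M+V_k).$$
Indeed, if $V_k\ge4b$, the left side is at most $M+3V_k/4$. If $V_k<4b$, then $g_k$ is bounded away from one. Iterating over blocks of length $N$ gives
$$\mathbb E\Big[I_k\prod_{i=j}^kg_i\Big]\lesssim\theta^{(k-j)/N}.\tag{6}$$
By (a), on $\{I_k=1\}$,
$$W_k\le W_0\prod_{i=1}^kg_i+\sum_{j<k}\zeta_j\prod_{i=j+2}^kg_i.$$
The variables $W_0$ and $\zeta_j$ have all moments, and $g_i\le1$. So (6), with the Minkowski and Cauchy–Schwarz inequalities, bounds each moment of $I_kW_k$.

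By Markov's inequality, a given step is the first irregular one with probability $O(\sigma^{(\beta-5\varepsilon)s})$. Summing over steps completes the proof. ∎

We can now state the guarantee.

**Theorem 1.** *Let $0<s<s^*$ and $\rho>0$. For all sufficiently small $\sigma$, every admissible input and every $k$,*
$$\mathbb P\Big(\max_{j\le k}\Delta_j>\rho\Big)\le(k+1)\sigma^{\beta s}.$$
*If $s^*>1$, then also*
$$\mathbb E\min(\Delta_k^2,1)\le O(\sigma^2)+(k+1)\sigma^{\beta s}.$$
*In particular, the EKF is accurate if $s^*>2$, and the regularized EKF is accurate if $s^*>1$.*

*Proof.* Apply Lemma 3 with an exponent $s'\in(s,s^*)$ and with $\varepsilon$ so small that $(\beta-5\varepsilon)s'>\beta s$. Track is not lost at a regular step, which proves the first bound.

If $s^*>1$, also take $s'>1$. Hölder's inequality gives
$$\mathbb E[I_{k+1}\Delta_k^2]\le\sigma^2\,\mathbb E\big[I_k\|P_k\|(W_k+\zeta_k)^2\big]\lesssim\sigma^2,$$
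which proves the second bound. Accuracy follows by choosing $\beta s>2$. ∎

## III. Sharpness of the Critical Rates

This section concerns the ordinary EKF and uses full actuation. To *track a reference* $\bar x_k\in X$ means to take $\hat x_0=\bar x_0$ and apply the certainty-equivalent input
$$u_k=\bar x_{k+1}-f(\hat x_{k|k}),$$
so that $\hat x_k=\bar x_k$. A step is *silent* if nothing arrives. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$.

We first find the probability of driving the covariance just beyond $1/\sigma$.

**Lemma 4.** *Let $s^*<\infty$ and let $\varepsilon$ be small. There are times $k_1<k_2=O(L)$ with $k_2-k_1=O(\varepsilon L)$, a deterministic reference on $[0,k_2)$, and an event $\mathcal G\in\mathcal F_{k_2}$ of probability at least $\sigma^{s^*+O(\varepsilon)}$, on which:*

- *all steps before $k_1$ are regular;*
- *all steps in $[k_1,k_2)$ are silent;*
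- *$\|P_{k_2}\|\ge\sigma^{-1-\varepsilon}$.*

*Proof.* We construct an extremal path by the usual argument of ergodic optimization [13]. For $s>s^*$ we have $\Gamma_N(s)\le\kappa^{2N(s-s^*)}\Gamma_N(s^*)$. Hence $\Gamma_N(s^*)\ge1$ for all $N$.

Consider the sequences $(\bar A_k,\bar C_k,\hat z_k)_{k\ge0}$ with $(\bar A_k,\bar C_k)\in\mathcal M$, $|\hat z_k|=1$ and $\bar A_k\hat z_k=|\bar A_k\hat z_k|\hat z_{k+1}$. They form a compact shift-invariant space. On it, the function
$$\varphi=2s^*\log|\bar A_0\hat z_0|+\log\pi(\bar C_0,\hat z_0)$$
is upper semicontinuous and bounded above. A weak limit of the empirical measures of maximizers in (3) is invariant and has $\int\varphi\ge0$. Some ergodic component has the same property.

Birkhoff's theorem therefore gives a path with $|z_0|=1$ and
$$\frac1k\log|z_k|\to\chi,\qquad-\frac1k\sum_{j<k}\log\pi(\bar C_j,z_j)\to c\le2s^*\chi.\tag{7}$$
For every $s\in(0,s^*)$, the inequality $\Gamma(s)<1$ forces $2s\chi<c$. Hence $\chi>0$ and $c=2s^*\chi$.

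Take
$$k_1=\lfloor(\tfrac12-3\varepsilon)L/\chi\rfloor,\qquad k_2=\lfloor(\tfrac12+\varepsilon)L/\chi\rfloor,$$
and track points whose Jacobians are within $\sigma$ of $(\bar A_k,\bar C_k)$.

With probability $\sigma^{s^*(1-6\varepsilon)+o(1)}$, we have $\bar C_k^\gamma z_k=0$ for all $k<k_1$. By Lemma 3, an irregular step before $k_1$ has the much smaller probability $\sigma^{s^*(1-5\varepsilon)-o(1)}$ at most, so we may exclude it. Silence on $[k_1,k_2)$ costs a further factor $\sigma^{O(\varepsilon)}$. This defines $\mathcal G$.

On $\mathcal G$, for $k<k_1$, we have $\|A_k-\bar A_k\|\lesssim\sigma^{1/2}$ and $|z_k|\le\sigma^{-1/2}$. For $k_1\le k<k_2$, we have $\|A_k-\bar A_k\|\le\sigma$. For all $k<k_2$, we have $|C_k^\gamma z_k|\le\sigma|z_k|\le1$. Every term in Lemma 1 is therefore $O(1)$, and
$$\|P_{k_2}\|\gtrsim|z_{k_2}|^2/L=\sigma^{-1-2\varepsilon+o(1)}.\qquad\blacksquare$$

**Remark 1.** Consider the linear Kalman filter along sequences in $\mathcal M$. The proof of Lemma 2 bounds $\mathbb E\|P_k\|^s$ uniformly when $s<s^*$. Lemma 1 and (7) show that this moment diverges along some sequence when $s>s^*$. Up to its boundary, $s^*>1$ is thus the exact worst-case form of the covariance criterion studied in [1]–[3].

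**Remark 2.** If products of Jacobians grow subexponentially, as in triangular kinematic models with unit diagonal, then $\chi>0$ is impossible. In that case $s^*=\infty$, and the EKF is accurate for all rates in $(0,1)^2$.

### A. Sensors with a Blind Spot

We call an interior point $x^\circ$ of $X$ a *blind spot* if:

- $h_2$ is scalar and $C^2$ near $x^\circ$;
- $Dh_2(x^\circ)=0$ and the Hessian of $h_2$ at $x^\circ$ is definite;
- $Df(x^\circ)$ is invertible.

Blind spots persist under $C^2$-small perturbations. For example, the range to an overhead beacon has such an extremum directly below the beacon.

**Lemma 5.** *Let $x^\circ$ be a blind spot, let $\rho$ be small, and put $J=\lceil1/\varepsilon\rceil+1$. Suppose that $\|P_k\|\asymp p\gtrsim\sigma^{-1-\varepsilon}$. Suppose also that, for $k\le j\le k+J$, only channel 2 is received, $\hat x_j=x^\circ+o(1)$, and*
$$|C_{j,2}|\asymp p^{-1/2},\qquad|P_jC_{j,2}^T|\ge n^{-1/2}\|P_j\|\,|C_{j,2}|.\tag{8}$$
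*Then, given $\mathcal F_k$ and these arrivals, track is lost by step $k+J$ with probability at least $1/3$.*

*Proof.* Constants may depend on $J$. Until track is lost, the states and estimates stay within $3\rho$ of $x^\circ$. In this ball, $f$ is bi-Lipschitz and the Hessian of $h_2$ is uniformly definite. Since
$$P_{j|j}\ge\frac{R_{22}}{R_{22}+C_{j,2}P_jC_{j,2}^T}\,P_j,$$
induction gives $\|P_j\|\asymp p$. By (8), $|K_j|\gtrsim\sqrt p$.

Given the past, $e_{k|k}$ is a fixed vector minus $\sigma K_kv_{k,2}$. Thus $|e_{k|k}|\gtrsim\sigma\sqrt p$ with probability at least $1/2$. With probability $1-o(1)$, all noises in these steps are at most $L$. When both events occur, $|e_{k+1}|\gtrsim\sigma\sqrt p$.

Whenever $|e_j|\gtrsim\sigma\sqrt p$, the innovation $\nu_j$ satisfies
$$|\nu_j|\ge c|e_j|^2-O\big(|e_j|/\sqrt p+\sigma L\big)\gtrsim|e_j|^2,$$
because $\sigma p\gtrsim\sigma^{-\varepsilon}$. Consequently,
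$$|e_{j+1}|\gtrsim|e_{j|j}|\gtrsim\sqrt p\,|e_j|^2\gtrsim\sigma^{-\varepsilon}|e_j|.$$
The error starts above $\sigma^{1/2}$, so it cannot stay below $\rho$ through $J-1$ such steps. ∎

**Theorem 2.** *Suppose that system (1) has a blind spot and that $0<s^*<\infty$. For every sufficiently small $\rho$, the EKF satisfies*
$$\mathcal P_\sigma=\sigma^{s^*+o(1)}.$$
*The EKF is accurate if $s^*>2$ and is not accurate if $s^*<2$. The lower bound is attained by tracking a deterministic reference, which may depend on $\sigma$.*

*Proof.* The upper bound and the accuracy for $s^*>2$ follow from Theorem 1.

For the lower bound, start with Lemma 4. On $\mathcal G$, let $p$ be the power of two with $p\le\|P_{k_2}\|<2p$. At each step $j$ in $[k_2,k_2+J]$, choose the coordinate vector that selects the longest column of $P_j$. By the inverse function theorem, there is a point near $x^\circ$ where the gradient of $h_2$ is $p^{-1/2}$ times this vector. Tracking these points ensures (8).

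The arrivals required by Lemma 5 have constant probability. So track is lost with probability at least $\sigma^{s^*+O(\varepsilon)}$.

There are $O(L)$ possible values of $p$ and $n^{J+1}$ coordinate sequences. The construction therefore uses one of $O(L)$ deterministic references, and one of them achieves the same exponent. Likewise, one of the $O(L)$ steps involved has $\mathbb P(\Delta_k>\rho)\ge\sigma^{s^*+O(\varepsilon)}$. Letting $\varepsilon\to0$ proves the remaining claims. ∎

**Remark 3.** By (3), squaring both loss probabilities $1-\lambda_i$ doubles $s^*$. Under Theorem 2, the transition curve of the true error is therefore the image of the covariance curve under $\lambda_i\mapsto1-(1-\lambda_i)^2$. Starting from the covariance threshold, every packet has to be sent twice.

### B. Linear Outputs with a Hidden Mode

We now take linear outputs $h_i(x)=C_ix$ of any dimension, as in [1]. Let $f$ be $C^2$ near $x^\circ$, and write $A=Df(x^\circ)$ and $B=D^2f(x^\circ)$. We assume:

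- **(H1)** $A$ has a simple real eigenvalue $a$ with $|a|>1$ and eigenvector $r$. Its other eigenvalues lie in the open unit disc. Moreover, $C_1r\ne0$ and $C_2r=0$.
- **(H2)** The map $d\mapsto C_2B[r,d]$ is onto, and $\nu_0:=\frac12C_2(a^2I-A)^{-1}B[r,r]\ne0$.

If $C_2$ has full row rank, (H2) holds for an open dense set of second derivatives $B$.

**Theorem 3.** *Assume (H1) and (H2), and put*
$$s_0=\frac{-\log(1-\lambda_1)}{\log a^2}.$$
*Then $s^*\to s_0$ as $X$ shrinks to $x^\circ$. For every neighborhood $X$ of $x^\circ$ and all sufficiently small $\rho$, the EKF satisfies $\mathcal P_\sigma\ge\sigma^{s_0+o(1)}$. Furthermore:*

1. *If $\lambda_1>1-a^{-4}$, the EKF is accurate on all sufficiently small neighborhoods of $x^\circ$.*
2. *If $\lambda_1<1-a^{-4}$, it is accurate on no neighborhood of $x^\circ$.*

*Proof.* The EKF commutes with linear changes of coordinates. We may therefore take $A=\operatorname{diag}(a,A_s)$ with $\|A_s\|<\theta<1$, and $r$ equal to the first coordinate vector.

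*Step 1: the exponent.* Let $X=\{x^\circ\}$. Every path with $|z_0|=1$ has $z_k=\alpha a^kr+O(\theta^k)$. Let $j$ be the first step at which $|\alpha a^k|$ exceeds a suitable constant times $\theta^k$, capped at $N$. Channel 1 sees the path at every step in $[j,N)$, and $|z_N|\lesssim\theta^j|a|^{N-j}$. Hence
$$\Gamma_N(s)\lesssim\max_{j\le N}\ \theta^{2sj}\big(|a|^{2s}(1-\lambda_1)\big)^{N-j}.$$
The path starting at $r$ attains the term $j=0$. Thus $s^*=s_0$ for this $X$. For shrinking neighborhoods, $s^*\to s_0$ by upper semicontinuity in (3). Statement 1 now follows from Theorem 1.

*Step 2: a moving splitting.* All references below lie within $\rho$ of $x^\circ$, and we take this ball inside $X$. We argue up to the first loss of track, so $\|A_k-A\|\le3\kappa\rho$. We also assume $|w_k|,|v_k|\le L$ during the $O(L)$ steps involved. This fails with probability smaller than every power of $\sigma$.

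Define $r_0=r$, and define $a_k,r_{k+1}$ by
$$a_kr_{k+1}=A_kr_k,\qquad r^Tr_{k+1}=1.$$
For small $\rho$, we have $r_k=r+O(\rho)$ and $a_k=a+O(\rho)$. The distance $|r_k-r|$ contracts by the factor $\theta$ whenever $A_k=A$.

Let $\Pi_k=I-r_kr^T$, $p_k=r^TP_kr$ and $p_{k|k}=r^TP_{k|k}r$. The map $\Pi_{k+1}A_k$ annihilates $r_k$, and it has norm at most $\theta$ on $r^\perp$. Since updates decrease the covariance,
$$\|\Pi_kP_k\Pi_k^T\|\lesssim1,\qquad\sqrt{p_{k+1}}=|a_k|\sqrt{p_{k|k}}+O(1).\tag{9}$$
In particular, $p_k\asymp\|P_k\|$ when either is large.

Write $e_k=\xi_kr_k+F_k$ with $F_k=\Pi_ke_k$, and decompose $e_{k|k}$ in the same way. Taylor's formula gives
$$\begin{aligned}
\xi_{k+1}&=a_k\xi_{k|k}+O(\rho|e_{k|k}|+\sigma L),\\
F_{k+1}&=\Pi_{k+1}A_kF_{k|k}+\tfrac12\Pi_{k+1}B_k[e_{k|k},e_{k|k}]+O(\sigma L),
\end{aligned}\tag{10}$$
where $B_k\to B$ uniformly as $\rho\to0$. The constants in (9) and (10) are uniform for small $\rho$.

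*Step 3: a steered reading.* Suppose that $p_{k-1}\ge\sigma^{-1}$ and that $|r_{k-1}-r|$ is at most a small multiple of $\rho$. Let $\Lambda$ be a large constant. By (H2) and the implicit function theorem, the equation
$$C_2Df(x^\circ+d)\,r_{k-1}=\Lambda\nu_0/\sqrt{p_{k-1}}$$
has a solution with $|d|\le\rho$ that depends continuously on $r_{k-1}$ and $p_{k-1}$. Both quantities are known when $u_{k-2}$ is chosen.

A *steered reading at step $k$* consists of a silent step $k-1$ with reference $x^\circ+d$, followed by reception of channel 2 alone. The controller attempts this at predetermined times. At all other times, or if the conditions above fail, the reference is $x^\circ$.

Let $\psi=C_2P_kr/\sqrt{p_k}$. We have $P_kr=p_kr_k+\Pi_kP_kr$, and the last term is $O(\sqrt{p_k})$ by (9). Hence
$$\psi=\pm\Lambda\nu_0+O(1),$$
with a constant independent of $\Lambda$ for small $\sigma$.

The innovation covariance is $\psi\psi^T+S$, where $qI\le S\le O(1)I$. This holds because
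$$0\le P_k-P_krr^TP_k/p_k\le\Pi_kP_k\Pi_k^T.$$
The Sherman–Morrison formula gives
$$r^TK_k=\frac{\sqrt{p_k}\,\psi^TS^{-1}}{1+\psi^TS^{-1}\psi},\qquad p_{k|k}=\frac{p_k}{1+\psi^TS^{-1}\psi}.$$
Also, $qK_kK_k^T\le P_k$. Fixing $\Lambda$ large, we obtain $c_1>0$ such that
$$p_{k|k}\gtrsim p_k,\qquad\|\Pi_kK_k\|\lesssim1,\qquad|r^TK_k\nu|\gtrsim\sqrt{p_k}\ \text{ whenever }|\nu-\nu_0|\le c_1.\tag{11}$$

*Step 4: starting the amplification.* Apply Lemma 4 with $X=\{x^\circ\}$. On $\mathcal G$, step $k_1-1$ is regular. By Lemma 3 and (9), its posterior values satisfy $\|P\|\le\sigma^{-1}$, $|e|\le\sigma^{1/2}$ and $|F|\lesssim\sigma^{1-\varepsilon}$. After the $O(\varepsilon L)$ silent steps, (9) and (10) give
$$\sigma^{-1-\varepsilon}\lesssim p\le\sigma^{-1-O(\varepsilon)},\qquad|e|\le\sigma^{1/2-O(\varepsilon)},\qquad|F|\le\sigma^{1-O(\varepsilon)}.\tag{12}$$
Moreover, $|r_{k_2}-r|=O(\sigma^{1/2})$.

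Perform a steered reading at step $k=k_2+1$. Its innovation is
$$\nu_k=\xi_kC_2r_k+C_2F_k+\sigma v_{k,2},\qquad\text{with }|C_2r_k|\lesssim p_k^{-1/2}.\tag{13}$$
Thus $|\nu_k|\le\sigma^{1-O(\varepsilon)}$, and (12) persists after the update with larger constants. By (11), the Gaussian term in (13) makes $|\xi_{k|k}|\gtrsim\sigma\sqrt{p_k}$ with conditional probability at least $1/2$.

Now $|F|\le|\xi|$ and $\sigma L=o(\xi^2)$. In subsequent silent steps, (10) shows that $|\xi|$ increases and that $|F|$ is replaced by at most $\theta|F|+O(\xi^2)$. After $O(\varepsilon L)$ such steps,
$$p\gtrsim\sigma^{-1-\varepsilon},\qquad|\xi|\gtrsim\sigma^{(1-\varepsilon)/2},\qquad|F|\le c_2\xi^2,\tag{14}$$
with $c_2$ independent of $\rho$ and $\varepsilon$. So, with probability at least $\sigma^{s_0+O(\varepsilon)}$, either track is already lost or (14) holds.

*Step 5: amplification.* From a state satisfying (14), make $M$ predictions without intervening measurements, ending with a steered reading at step $k$. For a large constant $M$, the contraction of $|r_j-r|$ makes the steering possible. By (10),
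$$\frac{C_2F_k}{\xi_k^2}=\frac12\sum_{i=1}^Ma^{-2i}C_2A^{i-1}B[r,r]+O(\theta^M)+o(1),$$
where $o(1)$ tends to zero with $\rho$ and $\sigma$ for fixed $M$. The first term tends to $\nu_0$ as $M\to\infty$. The other two terms of (13) are $o(\xi_k^2)$.

Choose $M$ large and then $\rho$ small, both independently of $\varepsilon$. Then $|\nu_k/\xi_k^2-\nu_0|\le c_1$, and (11) gives
$$|\xi_{k|k}|\gtrsim\sqrt{p_k}\,\xi_k^2\gtrsim\sigma^{-\varepsilon}|\xi_k|,\qquad|F_{k|k}|\lesssim\xi_k^2=o(\xi_{k|k}^2).$$
So (14) holds again, and the error has grown by a factor of order at least $\sigma^{-\varepsilon}$.

Track is therefore lost within $\lceil1/\varepsilon\rceil$ repetitions, whose arrival pattern has constant probability. Some step among the $O(L)$ involved has $\mathbb P(\Delta_k>\rho)\ge\sigma^{s_0+O(\varepsilon)}$. Letting $\varepsilon\to0$ proves the bound on $\mathcal P_\sigma$ and statement 2. ∎

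## IV. Two-Channel Scheduling

The same factor of two appears when the channels are read periodically, as proposed in [1].

**Proposition 1.** *Let $x^\circ$ be a blind spot, let $\rho$ be small, and let $Df(x^\circ)$ have spectral radius $\varrho>1$. Assume that $Dh_1^TDh_1\ge cI>0$, and that products of $j$ Jacobians of $f$ have norm at most $\varrho^{j+o(j)}$, uniformly. Read channel 2 at every step and channel 1 with period $T=\lfloor tL\rfloor$.*

1. *If $0<t<1/(2\log\varrho)$, the EKF has $\mathcal P_\sigma\to0$.*
2. *If $t>1/(2\log\varrho)$, the EKF has $\mathcal P_\sigma\ge1/3$ for small $\sigma$.*

*Proof.* Each reading of channel 1 makes $\|P_{k|k}\|=O(1)$, so $\|P_k\|\le\varrho^{2T+o(T)}$ at all times. In the first case, this is at most $\sigma^{-1+5\varepsilon}$ for small $\varepsilon$. With probability $1-o(1)$, we also have $W_0+\sum_{k\le N_\sigma}\zeta_k\le\sigma^{-\varepsilon}$. Lemma 3(a) then shows by induction that every step is regular.

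In the second case, hold the reference at $x^\circ$. Between readings of channel 1, the gain is zero and $A_k=Df(x^\circ)$. Thus $\|P_k\|\gtrsim\varrho^{2j}$ at $j$ steps after a reading. For small $\varepsilon$, this exceeds $\sigma^{-1-\varepsilon}$ more than $J+1$ steps before the next reading. Choose the next references as in the proof of Theorem 2 and apply Lemma 5. ∎

If $f$ and $h_1$ are linear, the Kalman filter that ignores channel 2 has error standard deviation at most $\sigma\varrho^{T+o(T)}$. It keeps track for every $t<1/\log\varrho$. In the worst case, giving the EKF the second channel thus forces it to read the first twice as often.

## V. Examples

### A. Homing on a Beacon

The higher threshold already occurs in one fixed closed loop. Take
$$f(x)=ax,\qquad h_1(x)=x,\qquad h_2(x)=\sqrt{1+x^2},$$
with $a>1$ and $X=\mathbb R$. Channel 2 measures the range to a beacon above the origin. Here $\Gamma(s)=a^{2s}(1-\lambda_1)$. Track the reference $\bar x_k=\theta^k$, where $1/a<\theta<1$ does not depend on $\sigma$.

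Let $p=\sigma^{-1-\varepsilon}$, and choose $k$ and $m$ with $\theta^{-2k}\asymp a^{2m}\asymp p$. Then $k-m\to\infty$. Consider the event that channel 1 arrives at step $k-m-1$ and is then lost through step $k+J$, while channel 2 arrives on $[k,k+J]$. Its probability is of order $\sigma^{s^*(1+\varepsilon)}$.

On this event, $P_{k-m}\asymp1$ and $P_k\lesssim p$. Apply Lemma 1 from step $k-m$ with $z_j=a^{j-k+m}$. Since $\sum_{k-m\le j<k}(\theta^jz_j)^2=O(1)$, we obtain $P_k\gtrsim p$. Condition (8) holds, so Lemma 5 applies.

Together with Theorem 1, this shows that the loop loses track with probability $\sigma^{s^*+o(1)}$. For $a=2$ and every $\lambda_2\in(0,1)$, the critical value of $\lambda_1$ for the EKF error is $15/16$. Yet the mean covariance is bounded, and the regularized EKF is accurate, whenever $\lambda_1>3/4$.

### B. A Polytopic Plant with Linear Outputs

Take
$$f(x_1,x_2)=(ax_1,\cos x_1),\qquad C_1=[1\ \ 0],\qquad C_2=[0\ \ 1],$$
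with $a>1$. The Jacobians lie in a polytope with two vertices.

For every input, the first diagonal entry of $P_k$ is at most the covariance of the scalar Kalman filter that uses channel 1 alone. This entry also bounds $\|P_{k+1}\|$ up to constants. Hence $\mathbb EP_k$ is bounded uniformly in $k$ and $\sigma$ whenever $\lambda_1>1-a^{-2}$.

Assumptions (H1) and (H2) hold at the origin, with $\nu_0=-1/(2a^2)$. Throughout the range
$$1-a^{-2}<\lambda_1<1-a^{-4},$$
the filter reports a mean covariance of order $\sigma^2$. By Theorem 3, the ratio of its worst-case mean-square error to that value is unbounded as $\sigma\to0$.

## VI. Conclusions

For small noise and the horizons considered here, the EKF is accurate when $s^*>2$. This threshold is exact in the worst case for the two classes of fully actuated plants in Section III. The covariance criterion $s^*>1$ suffices for the regularized filter.

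The boundary case $s^*=2$ remains open. So do the exact thresholds for underactuated plants, for typical inputs, and for plants outside the two classes. It would also be useful to know whether the second-order terms of the unscented filter provide the regularization automatically.
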